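# Besicovitch Glyphs and the Limits of Low-Rank and Sparse Splitting on Rotated Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**
A glyph can be separated from a surface sampled on an $n\times n$ grid by minimizing the nuclear norm of the background plus an $\ell_q$ penalty, $0<q\le 1$, on the glyph. One straight stroke along a grid row can defeat this model, but the grid can be turned. We determine how much this gains. We consider global minimizers, noise-free data, and backgrounds of bounded coherence in every orientation, such as polynomials of fixed degree. Heights are bounded, the depth of the glyph is bounded away from zero, and area is measured after thickening by one mesh width. Using Besicovitch sets, we construct a glyph of area $O(1/\log n)$ that is not recovered exactly for any orientation, any $q$, or any regularization parameter. Conversely, with a suitable parameter, every glyph of area at most $c/\log n$ is recovered exactly for most orientations. For glyphs of small area $A$ on fine grids, the worst-case error is of order $A$ for a prescribed orientation, of order $A^2$ on average over the orientations, and $\exp(-\Theta(1/A))$ for the best orientation. On polynomial backgrounds, a grid bent by six random coefficients removes the logarithm.

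**Keywords** Glyph extraction · Low-rank and sparse splitting · Besicovitch sets · Exact recovery · Lower bounds

**Mathematics Subject Classification** 65F55 · 65K10 · 42B25

## 1 Introduction

Let an engraved surface be the graph of a function $f=b+g$ on $\mathbb R^2$, where $b$ describes the stone and $g$ the glyph. Sampling $f$ on an $n\times n$ grid gives a matrix
$$D=S+G^*,$$
where $S$ holds the samples of $b$ and $G^*$ those of $g$. Azzarelli, Buccini, El Hachimi, and Reichel [1] propose to estimate $G^*$ with the Low-Rank Splitting (LRS) model
$$\min_{B,G\in\mathbb R^{n\times n}}\ \|B\|_*+\frac{\mu}{q}\|G\|_q^q\quad\text{such that } D=B+G. \tag{1}$$
Here $\|\cdot\|_*$ is the nuclear norm, $\|G\|_q^q=\sum_{i,j}|G_{ij}|^q$, $0<q\le1$, and $\mu>0$. They assume that the glyph is sparse, but neither that it is smooth nor that its support is random. We ask how sparse a glyph of arbitrary shape has to be for (1) to extract it.

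For a given matrix the answer is discouraging, because a stroke that fills one row can be absorbed into $B$. In glyph extraction, however, the rows are not part of the object. They belong to a grid that the user lays on a reconstructed surface, and turning the grid makes that stroke harmless. The relevant question is therefore what (1) can achieve when the orientation is free as well. We obtain the following answers for global minimizers, under the assumptions of Sect. 2 and for backgrounds of bounded coherence in every orientation.

- There is a glyph of area $O(1/\log n)$ for which (1) fails to be exact for every orientation, every $q$, and every $\mu$ (Theorem 1).
- This order is optimal. Every glyph of area at most $c/\log n$ is extracted exactly for most orientations (Theorem 2). For $q=1$ we also find the sharp dependence on the coherence (Proposition 3).
- The upper and lower bounds also match beyond the exact regime; see Table 1 and Corollary 1.
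- For polynomial backgrounds, a slightly bent random grid gives exact extraction, with high probability, up to an area that does not depend on $n$ (Theorem 3).

**Table 1** Orders established in Corollary 1

| Orientation | Area up to which extraction is exact | Worst-case error for small area $A$ and large $n$ |
|---|---|---|
| prescribed | $1/n$ | $A$ |
| random | $1/\log n$ (with probability $\ge 1/2$) | $A^2$ (mean) |
| best | $1/\log n$ | $\exp(-\Theta(1/A))$ |

For $q=1$, problem (1) is principal component pursuit. The deterministic guarantees for this problem [6, 7, 10] bound the number of nonzero entries of $G^*$ in *every* row and column. In terms of area alone they give only the order $1/n$. The probabilistic guarantees allow a constant fraction of nonzero entries, but they require a random support [5] or a random orthogonal transformation of the whole space $\mathbb R^{n\times n}$ [12]. Neither is available for a glyph. Theorem 2 shows that, at bounded coherence, one random angle can replace this randomness at the cost of a factor $\log n$. Theorem 1 shows that this cost cannot be avoided. Entirely corrupted columns are treated with a different penalty in [8, 17], and we borrow from [17] the device of an auxiliary constrained problem. Changes of coordinates are used in [15, 19] to lower the rank of an image or a field. We use them to spread out the sparse component, and we are not aware of earlier recovery bounds of this kind.

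The geometric tools are classical. We use the construction of Besicovitch [2] in the quantitative form of Keich [11], and a Fourier argument related to the planar Kakeya and Radon transform estimates in [4, 9, 13]. For bent grids we use a weak form of the maximal estimates for curves in [3, 14, 18]. We prove the versions that we need.

Section 2 describes the grids and the assumptions. The lower bound is shown in Sect. 3 and the matching upper bound in Sect. 4. Bent grids are the subject of Sect. 5, and Sect. 6 contains concluding remarks.

## 2 Description of the Setting

We write $\|\cdot\|$ for the Euclidean vector norm and the spectral matrix norm. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A *line* of a matrix is a row or a column, and a *minimizer* is a global minimizer. Minimizers of (1) exist, since the objective is continuous and coercive.

### 2.1 The Choice of Grid

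Let $n\ge2$, $h=2/n$, and $x_i=-1+(i-\frac12)h$ for $i=1,\dots,n$. A map $\Phi\colon\mathbb R^2\to\mathbb R^2$ defines a grid and the matrices
$$S_{ij}=b(\Phi(x_j,x_i)),\qquad G^*_{ij}=g(\Phi(x_j,x_i)).$$
Until Sect. 5, the map $\Phi$ is the rotation $T_\theta$ by an angle $\theta\in[0,\pi/2)$. This covers all orientations, since a further quarter turn only transposes and permutes the matrices. A random orientation is uniformly distributed on this interval.

A *glyph* is a Borel function $g$ such that $E=\{g\ne0\}$ lies in the closed unit disc. It then fits into the sampled square for every $\theta$. A grid can see sets of measure zero, so we define the *area* of the glyph as the Lebesgue measure of
$$E_h=\{z:\operatorname{dist}(z,E)\le h\}.$$
If $E$ is closed, this number tends to the measure of $E$ as $n\to\infty$.

We denote the support of $G^*$ by $\Omega$. Extraction is *exact* if $(S,G^*)$ is the only minimizer of (1). Otherwise we use the errors
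$$\mathrm{err}_0(G)=\frac{\#\{(i,j):G_{ij}\ne G^*_{ij}\}}{n^2},\qquad \mathrm{err}_1(G)=\frac1{n^2}\sum_{i,j}\min\{|G_{ij}-G^*_{ij}|,1\}.$$

**Definition 1** Let $\kappa\ge1$. A matrix $S\in\mathbb R^{n\times n}$ has *coherence at most $\kappa$* if the orthogonal projectors onto its column and row spaces have diagonal entries at most $\kappa/n$.

Such a matrix has rank at most $\kappa$. A constant background has coherence at most $1$ in every orientation. The next lemma gives further examples, because a rotation preserves the degree of a polynomial.

**Lemma 1** *If $b\circ\Phi$ is a polynomial of degree at most $p$, where $p\ge1$, then $S$ has coherence at most $32p^2$.*

*Proof* We may assume that $n\ge4p^2$. The $i$th diagonal entry of the projector onto a subspace is the maximum of $v_i^2/\|v\|^2$ over its nonzero vectors. Here $v_i=u(x_i)$ for a polynomial $u$ of degree at most $p$, which we scale so that $\max_{[-1,1]}|u|=1$. By Markov's inequality $|u'|\le p^2$, so $|u|\ge1/2$ on a subinterval of length $1/(2p^2)$. This subinterval contains at least $n/(8p^2)$ nodes. Hence $\|v\|^2\ge n/(32p^2)$. □

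### 2.2 The Choice of Regularization Parameter

The lower bound holds for all $\mu>0$. For the upper bounds, $\kappa$ denotes a bound for the coherence of $S$, and we use one of two assumptions. Each of them also defines a number $\alpha$.

**Assumption 1** We have $q=1$ and $\mu=\lambda/n$ with $\lambda\ge16\kappa$. We set $\alpha=1/(12\lambda)$.

**Assumption 2** We have $0<q\le1$ and $\mu=q\lambda/n$ with $\lambda\ge100\kappa^3$. Moreover, $\|S\|_\infty\le1$, and $d\le|G^*_{ij}|\le1$ on $\Omega$ for some $0<d\le 1$. We set $\alpha=d/(12\lambda)$.

Assumption 1 places no restriction on heights or depths. When the grid varies, the assumptions are to hold with the same $\kappa$, $\lambda$, and $d$ for all grids. For a flat surface of height one, the reference value $\overline\mu=q\|D\|_*/\|D\|_q^q$ of [1] equals $q/n$. Our parameters thus scale in the same way, although with larger constants than those recommended in [1].

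## 3 A Glyph That Defeats Every Orientation

In this section the glyph removes a fraction $0<\beta\le1$ of the height on a set $E$, that is,
$$g=-\beta\, b\,\mathbf 1_E. \tag{2}$$
For a flat background this is a groove of constant depth. We first show that a minimizer cannot recover such a glyph on most of a row.

**Lemma 2** *Let (2) hold, let $(B,G)$ be a minimizer of (1), and let $0\le\tau\le1/2$. Fix a row $i$ and set*
$$X=\{j:(i,j)\in\Omega,\ |G_{ij}-G^*_{ij}|\le\tau\beta|S_{ij}|\}.$$
*Then*
$$\big[(1-\tau)^q-((1-\beta)\tau)^q\big]\sum_{j\in X}|S_{ij}|^q\le\sum_{j\notin X}|S_{ij}|^q.$$

*Proof* Multiply the $i$th row of $B$ by $1-\beta$. This increases no singular value. The $i$th row of the sparse component becomes
$$G'_{ij}=D_{ij}-(1-\beta)B_{ij}=(1-\beta)G_{ij}+\beta D_{ij}.$$
Since $|D_{ij}|\le|S_{ij}|$, we have $|G'_{ij}|^q\le|G_{ij}|^q+\beta^q|S_{ij}|^q$ for all $j$. For $j\in X$ we have $D_{ij}=(1-\beta)S_{ij}$ and $G'_{ij}=(1-\beta)(G_{ij}-G^*_{ij})$, so that
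$$|G'_{ij}|\le(1-\beta)\tau\beta|S_{ij}|,\qquad |G_{ij}|\ge(1-\tau)\beta|S_{ij}|.$$
Optimality requires $\sum_j|G'_{ij}|^q\ge\sum_j|G_{ij}|^q$. We insert the above bounds and divide by $\beta^q$. □

For the next two statements about (1) we set
$$\tau=4^{-1/q}\ \text{ if }\beta<1,\qquad \tau=1/2\ \text{ if }\beta=1. \tag{3}$$
The bracket in Lemma 2 is then at least $1/2$. For $\beta<1$ this follows from $(1-\tau)^q\ge1-\tau^q$.

**Lemma 3** *Let $1/2\le|b|\le1$, let (2) hold, and let $h\le w\le1/32$. Suppose that $E$ contains all points of the unit disc within distance $w$ of a straight line that has direction $\theta$ and passes within $1/8$ of the origin. Then, on the grid $T_\theta$, every minimizer of (1) has at least $wn^2/12$ entries with $|G_{ij}-G^*_{ij}|>\tau\beta/2$.*

*Proof* The straight line is $T_\theta(\mathbb R\times\{y_0\})$ with $|y_0|\le1/8$. At least $\lfloor2w/h\rfloor\ge wn/2$ indices $i$ satisfy $|x_i-y_0|\le w$. For these, $|x_i|\le5/32$, and so $(i,j)\in\Omega$ whenever $|x_j|\le0.987$. Since $n\ge64$, each such row has at least $0.987n-1\ge0.97n$ entries in $\Omega$. Lemma 2 gives $|X|/4\le n-|X|$, that is, $|X|\le0.8n$. Each of these rows therefore has at least $n/6$ entries with an error larger than $\tau\beta/2$. □

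It remains to place a strip in every direction using little area. The following construction is that of [11], with a different normalization.

**Lemma 4** *Let $0<\eta\le1$, let $M\ge1$ be an integer, and set $w=\eta\,2^{-M}/16$. There is a compact subset $E$ of the unit disc with the following properties.*

(i) *For every $\theta\in[0,\eta\pi/2]$, it contains all points of the unit disc within distance $w$ of some straight line that has direction $\theta$ and passes within $1/8$ of the origin.*

(ii) *The measure of $E_h$ is at most $230\,\eta/M$ for all $h\le w$.*

*Proof* Let $s=\eta/16$ and $t_k=-2+4k/M$. For $\epsilon\in\{0,1\}^M$ define
$$l_\epsilon(x)=s\sum_{k=1}^M\epsilon_k2^{-k}(x-t_k),$$
and let $K$ be the compact set of all $(x,y)$ such that $|x|\le2$ and $|y-l_\epsilon(x)|\le5w$ for some $\epsilon$.

Let $x\in[t_k,t_{k+1}]$ with $0\le k<M$. Once $\epsilon_1,\dots,\epsilon_k$ are fixed, $l_\epsilon(x)$ lies in an interval of length at most
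$$s\sum_{j>k}2^{-j}\,\frac{4(j-k)}M\le\frac{8s}{M}\,2^{-k}.$$
The slice of $K$ above $x$ thus has measure at most $8s/M+10\cdot2^kw$. Multiplying by $4/M$, summing over $k$, and using $2^Mw=s$, we find that $K$ has measure at most $72s/M$.

The slopes of the $l_\epsilon$ are the multiples of $w$ in $[0,s)$, and $|l_\epsilon(0)|\le2s\le1/8$. Given $\theta\in[0,s/2]$, choose $\epsilon$ so that the slope of $l_\epsilon$ is within $w$ of $\tan\theta$, and take the straight line $y=l_\epsilon(0)+x\tan\theta$. A point with $|x|\le2$ within distance $2w$ of this line satisfies
$$|y-l_\epsilon(x)|\le2w\sqrt{1+s^2}+2w\le5w,$$
so it belongs to $K$.

Rotate this family of lines by the angles $js/2$, $j=0,\dots,50$. Since $51/32>\pi/2$, all directions in $[0,\eta\pi/2]$ occur. Let $E$ be the closure of the set of points of the unit disc within distance $w$ of one of the resulting lines. For $h\le w$, the set $E_h$ is covered by $51$ rotated copies of $K$. Their total measure is at most $51\cdot72s/M\le230\,\eta/M$. □

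We can now state the lower bound.

**Theorem 1** *Let $0<A\le\eta\le1$ and $n\ge(64/\eta)\exp(160\,\eta/A)$. There is a compact subset $E$ of the unit disc, depending only on $A$ and $\eta$, with the following property. For every background with $1/2\le|b|\le1$ and every $0<\beta\le1$, the glyph (2) has area at most $A$. Moreover, for every $\theta\in[0,\eta\pi/2]$, every $0<q\le1$, and every $\mu>0$, each minimizer of (1) satisfies $|G_{ij}-G^*_{ij}|>\tau\beta/2$ on at least*
$$\frac{\eta}{384}\exp\Big(-\frac{160\,\eta}{A}\Big)\,n^2$$
*entries, where $\tau$ is given by (3). For $\eta=1$ this covers all orientations.*

*Proof* Apply Lemma 4 with $M=\lceil230\,\eta/A\rceil$. Since $230\log2<160$, we have
$$\frac1{32}\ge w\ge\frac{\eta}{32}\exp\Big(-\frac{160\,\eta}A\Big)\ge h.$$
The area is therefore at most $A$, and Lemma 3 applies to every $\theta\in[0,\eta\pi/2]$. □

**Remark 1** The failure is not caused by the relaxation. Lemma 2, and hence Theorem 1, holds when the nuclear norm is replaced by any nondecreasing function of the singular values, including the rank. With $\tau=0$, the same proof applies when the penalty counts the nonzero entries of $G$.

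**Remark 2** A variant covers the stationary points of the smoothed problem that is solved in [1]. Let $\beta=1$ and extend the strips to the disc of radius $3/2$, which leaves the area bound in Lemma 4 unchanged. The rows of $D$ found in Lemma 3 then vanish. At a stationary point, the matrix with entries $W_{ij}=\mu G_{ij}(G_{ij}^2+\varepsilon^2)^{q/2-1}$ belongs to $\partial\|B\|_*$, so $WB^T$ is positive semidefinite. On a zero row $i$ of $D$ we have $B_{ij}=-G_{ij}$, and $(WB^T)_{ii}\ge0$ forces $G_{ij}=0$ for all $j$. The glyph is lost on these rows.

## 4 Sharpness of the Lower Bound

We call a line *heavy* if it contains more than $\alpha n$ elements of $\Omega$, and we let $m$ denote the number of heavy lines. The results in [6, 7, 10] concern $q=1$ and $m=0$. To match Theorem 1, we need to bound the error in terms of $m$, for all $q$, and then to bound $m$ for most orientations.

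### 4.1 Matrices with Few Heavy Lines

Let $S$ have coherence at most $\kappa$. Delete at most $n/(2\kappa)$ lines, and let $I$ and $J$ index the remaining rows and columns. Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $S_{IJ}$.

If $S=U\Sigma V^T$ is a compact singular value decomposition, the deleted rows of $U$ have squared Frobenius norm at most $1/2$. Hence $U_I^TU_I\succeq\frac12\mathrm{Id}$, and the same holds for $V_J$. It follows that
$$\|Pe_i\|^2\le\frac{2\kappa}n,\qquad\|Qe_j\|^2\le\frac{2\kappa}n,\qquad i\in I,\ j\in J. \tag{4}$$
We write $\mathcal PX=PX+XQ-PXQ$ for $X\in\mathbb R^{I\times J}$. The next lemma is the standard construction of a dual certificate; cf. [6, 10].

**Lemma 5** *Let $\Gamma\subset I\times J$ have at most $\gamma n$ elements in each line, where $12\gamma\kappa\le1$. For every $F$ supported on $\Gamma$ there is $N\in\mathbb R^{I\times J}$ with $PN=0$, $NQ=0$, $N=F$ on $\Gamma$, and*
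$$\|N\|\le2\gamma n\|F\|_\infty,\qquad|N_{ij}|\le12\gamma\kappa\|F\|_\infty\quad\text{for }(i,j)\notin\Gamma.$$

*Proof* If $X$ is supported on $\Gamma$, then $\|X\|\le\gamma n\|X\|_\infty$ by the Schur test. By (4), each of $PX$, $XQ$, and $PXQ$ has entries bounded by $2\gamma\kappa\|X\|_\infty$. Thus $\|\mathcal PX\|_\infty\le6\gamma\kappa\|X\|_\infty\le\frac12\|X\|_\infty$. By the contraction principle, there is $X$ supported on $\Gamma$ such that $X-\mathcal PX=F$ on $\Gamma$ and $\|X\|_\infty\le2\|F\|_\infty$. Take $N=X-\mathcal PX=(\mathrm{Id}-P)X(\mathrm{Id}-Q)$. □

For $q=1$, errors do not spread beyond the heavy lines.

**Proposition 1** *Let Assumption 1 hold and let $m\le n/(25\lambda^2)$. Then every minimizer of (1) agrees with $(S,G^*)$ outside the heavy lines. In particular, $\mathrm{err}_0(G)\le m/n$.*

*Proof* Let $I$ and $J$ index the rows and columns that are not heavy. We extend matrices indexed by these sets by zeros when necessary.

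Let $\hat B$ minimize $\|B\|_*+\mu\|D-B\|_1$ under the constraint $B_{IJ}=S_{IJ}$, and let $\hat B=\hat U\hat\Sigma\hat V^T$ be a compact singular value decomposition. By optimality, there is $\hat W\in\partial\|\hat B\|_*$ such that, outside $I\times J$,
$$|\hat W_{ij}|\le\mu,\qquad \hat W_{ij}(D-\hat B)_{ij}=\mu|(D-\hat B)_{ij}|. \tag{5}$$
Write $\hat W=W^{\rm in}+W^{\rm out}$, where $W^{\rm in}$ is the part in $I\times J$. Then $\|W^{\rm in}\|\le1$, and the Frobenius norm gives $\|W^{\rm out}\|\le\mu\sqrt{mn}\le1/5$.

The identities $\hat W\hat V=\hat U$ and $\hat W^T\hat U=\hat V$ yield $\|\hat U_{I^c}\|\le1/5$ and $\|\hat V_{J^c}\|\le1/5$. Hence $\hat U_I$ and $\hat V_J$ have full column rank, with singular values in $[0.97,1]$. Since $S_{IJ}=\hat U_I\hat\Sigma\hat V_J^T$, their ranges are those of $P$ and $Q$. A unit vector $\hat U_Ic$ lies within $\|\hat U_{I^c}c\|\le1/4$ of $\hat Uc$, and likewise for $\hat V$. Therefore
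$$\|(\mathrm{Id}-\hat U\hat U^T)P\|\le\tfrac14,\qquad\|Q(\mathrm{Id}-\hat V\hat V^T)\|\le\tfrac14. \tag{6}$$

For $j\in J$ we have $\|\hat V^Te_j\|\le\|Qe_j\|$. The $j$th column of $\hat U^T\hat W=\hat V^T$ then gives
$$0.97\,\|PW^{\rm in}e_j\|\le\|\hat U_I^TW^{\rm in}e_j\|\le\sqrt{2\kappa/n}+\tfrac15\mu\sqrt m\le1.04\sqrt{2\kappa/n}.$$
By (4), the entries of $PW^{\rm in}$ are bounded by $3\kappa/n$. The same holds for $W^{\rm in}Q$, and the entries of $PW^{\rm in}Q$ are bounded by $2\kappa/n$. Thus $\|\mathcal PW^{\rm in}\|_\infty\le8\kappa/n\le\mu/2$.

Apply Lemma 5 with $\Gamma=\Omega\cap(I\times J)$, $\gamma=\alpha$, and $F=\mu\operatorname{sign}(G^*)-\mathcal PW^{\rm in}$ on $\Gamma$. Since $\|F\|_\infty\le3\mu/2$ and $12\alpha\kappa\le1/16$, we obtain $\|N\|\le1/4$ and $|N_{ij}|<\mu/2$ off $\Gamma$. Define
$$W=W^{\rm out}+\mathcal PW^{\rm in}+N.$$
This matrix satisfies (5) at all entries, and $|W_{ij}|<\mu$ on $(I\times J)\setminus\Gamma$.

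The difference $W-\hat W=N-(\mathrm{Id}-P)W^{\rm in}(\mathrm{Id}-Q)$ is annihilated by $\hat U^T$ on the left and by $\hat V$ on the right. Hence $W=\hat U\hat V^T+W^\perp$, where
$$W^\perp=(\mathrm{Id}-\hat U\hat U^T)W(\mathrm{Id}-\hat V\hat V^T).$$
Writing $\mathcal PW^{\rm in}=PW^{\rm in}+(\mathrm{Id}-P)W^{\rm in}Q$ and using (6), we get $\|W^\perp\|\le\frac15+\frac12+\frac14<1$.

For every $B$ we now have
$$\|B\|_*+\mu\|D-B\|_1\ge\langle W,B\rangle+\langle W,D-B\rangle=\langle W,D\rangle,$$
with equality for $B=\hat B$. Any minimizer $B$ thus gives equality in both terms. Equality in the first term forces the columns of $B$ into the range of $\hat U$, because $\|W^\perp\|<1$. So $H=(B-S)_{IJ}$ satisfies $H=PH$. Equality in the second term shows that $H$ is supported on $\Gamma$. Then $\|H\|_\infty\le2\alpha\kappa\|H\|_\infty$, and $H=0$. □

For $q<1$ the problem is not convex, and we compare objective values directly. The argument also allows a rough component $R$, as in the test surfaces of [1].

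**Proposition 2** *Let Assumption 2 hold and let $D=S+R+G^*$ with an arbitrary matrix $R$. Set $\tilde m=m+\|R\|_*/\lambda$. Then every minimizer of (1) satisfies $\mathrm{err}_1(G)\le7\kappa\,\tilde m/n$.*

*Proof* Let $H=G^*-G$ and define
$$a_{ij}=\min\{|H_{ij}|,1\},\qquad\Psi=\sum_{i,j}a_{ij},\qquad c_{ij}=|G^*_{ij}-H_{ij}|^q-|G^*_{ij}|^q.$$
We have to show that $\Psi\le7\kappa n\tilde m$. Comparison with the feasible pair $(S+R,G^*)$ gives
$$\|S+H\|_*-\|S\|_*+\frac\lambda n\sum_{i,j}c_{ij}\le2\|R\|_*. \tag{7}$$
Outside $\Omega$ we have $c_{ij}\ge a_{ij}$. On $\Omega$ we have $c_{ij}\ge-1$. Since $(1-t)^q\ge1-t$ on $[0,1]$, we also have $c_{ij}\ge-|G^*_{ij}|^{q-1}|H_{ij}|\ge-|H_{ij}|/d$ there. Hence
$$\sum_{i,j}c_{ij}\ge\Psi-\sum_{(i,j)\in\Omega}\min\{2,\,2|H_{ij}|/d\}. \tag{8}$$

We begin with a crude bound. The entries of $UV^T$ are bounded by $\kappa/n$, so $\|S\|_*=\langle UV^T,S\rangle\le\kappa n$. Moreover, $|\Omega|\le\alpha n^2+mn$. Thus (7) and (8) yield
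$$\Psi\le\frac{7\kappa n^2}{6\lambda}+2n\tilde m.$$
This proves the claim if $\tilde m\ge n/(4\lambda)$. We may therefore assume that $m\le n/(4\lambda)$ and $\Psi\le2\kappa n^2/\lambda$.

Let $\Lambda=\{(i,j):|H_{ij}|>1\}$, so that $|\Lambda|\le\Psi$. The number $m'$ of lines with more than $n/(12\kappa)$ elements of $\Lambda$ satisfies $m'\le24\kappa\Psi/n$. Delete these lines and the heavy lines. Since $m+m'\le49\kappa^2n/\lambda\le n/(2\kappa)$, the bounds (4) hold. Set
$$H'=H_{IJ},\qquad Z=(\mathrm{Id}-P)H'(\mathrm{Id}-Q).$$
Every matrix $N$ from Lemma 5 satisfies $\langle N,H'\rangle=\langle N,Z\rangle\le\|N\|\,\|Z\|_*$. Choosing $F=\operatorname{sign}(H)$ on $\Gamma$, we obtain
$$\sum_\Gamma|H_{ij}|\le2\gamma n\|Z\|_*+12\gamma\kappa\sum_{(I\times J)\setminus\Gamma}|H_{ij}|.$$
We use this first for $\Gamma=\Lambda\cap(I\times J)$ with $\gamma=1/(12\kappa)$, when the last sum is at most $\Psi$. We then use it for $\Gamma=\Omega\cap(I\times J)$ with $\gamma=\alpha$. The results are
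$$\|H'\|_1\le\frac{n}{6\kappa}\|Z\|_*+2\Psi,\qquad\sum_{\Omega\cap(I\times J)}|H_{ij}|\le4\alpha n\|Z\|_*+24\alpha\kappa\Psi. \tag{9}$$

Consider the nuclear norms in (7). We have
$$\|S_{IJ}\|_*\ge\langle(UV^T)_{IJ},S_{IJ}\rangle\ge\|S\|_*-\kappa(m+m').$$
Let $W_0=U_0V_0^T$, where $U_0\Sigma_0V_0^T$ is a compact singular value decomposition of $S_{IJ}$. By (4), $\|W_0\|_\infty\le2\kappa/n$. The subgradient inequality and (9) give
$$\begin{aligned}\|S+H\|_*&\ge\|S_{IJ}+H'\|_*\ge\|S_{IJ}\|_*+\langle W_0,H'\rangle+\|Z\|_*\\&\ge\|S\|_*-\kappa m-(24\kappa^2+4\kappa)\frac\Psi n+\frac23\|Z\|_*.\end{aligned} \tag{10}$$

We turn to the penalty. The deleted lines contain at most $mn+m'\alpha n$ elements of $\Omega$. From (8), (9), and $\alpha\le\alpha/d=1/(12\lambda)$, we get
$$\frac\lambda n\sum_{i,j}c_{ij}\ge(\lambda-8\kappa)\frac\Psi n-2\lambda m-\frac23\|Z\|_*. \tag{11}$$
Inserting (10) and (11) into (7) shows that
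$$(\lambda-24\kappa^2-12\kappa)\frac\Psi n\le(\kappa+2\lambda)m+2\|R\|_*\le3\lambda\tilde m.$$
The factor on the left is at least $\lambda/2$. Hence $\Psi\le6n\tilde m$. □

From now on $R=0$. Under either assumption, extraction is then exact when $m=0$.

### 4.2 Counting the Heavy Lines

Let $m(\theta)$ be the number of heavy lines on the grid $T_\theta$, and define
$$L(A,\eta)=\frac{2A}\alpha\exp\Big(-\frac{\eta\,\alpha^2}{2A}\Big).$$
The next proof combines two known facts. The Radon transform gains half a derivative, and functions in $H^{1/2}(\mathbb R)$ have exponentially small level sets; cf. [4, 13, 16].

**Lemma 6** *Let the glyph have area at most $A$. Then $m(\theta)\le An/(2\alpha)$ for every $\theta$. For $0<\eta<1$, a random orientation satisfies $m(\theta)\le nL(A,\eta)$ with probability at least $1-\eta$.*

*Proof* We use the Fourier transform $\hat p(\xi)=\int p(y)e^{-2\pi\mathrm i\xi y}\,dy$ and set
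$$p_\theta(y)=\int\mathbf 1_{E_h}(T_\theta(x,y))\,dx,\qquad\mathcal E(\theta)=\int|\xi|\,|\hat p_\theta(\xi)|^2\,d\xi.$$
We have $\hat p_\theta(\xi)=\hat{\mathbf 1}_{E_h}(T_\theta(0,\xi))$. Hence $|\hat p_\theta|\le A$, and Plancherel's theorem in polar coordinates gives
$$\int_0^\pi\mathcal E(\theta)\,d\theta\le A. \tag{12}$$

Suppose that $k\ge1$ rows are heavy. If a node lies in $E$, then the grid cell of side $h$ centered at it lies in $E_h$. Therefore $p_\theta\ge2\alpha$ on a set $Y$ of measure $t=kh$. In particular $2\alpha t\le A$, that is, $k\le An/(4\alpha)$. The same holds for the columns, which proves the first claim.

By Parseval's identity,
$$2\alpha t\le\int|\hat p_\theta|\,|\hat{\mathbf 1}_Y|\,d\xi.$$
Let $\xi_0=\alpha/(2A)$, so that $1/t\ge4\xi_0$. Since $|\hat{\mathbf 1}_Y|\le t$, the frequencies $|\xi|\le\xi_0$ contribute at most $\alpha t$. We split the remaining frequencies at $|\xi|=1/t$ and use $\int|\hat{\mathbf 1}_Y|^2=t$ to obtain
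$$\int_{|\xi|>\xi_0}\frac{|\hat{\mathbf 1}_Y|^2}{|\xi|}\,d\xi\le2t^2\log\frac1{\xi_0t}+t^2\le3t^2\log\frac{2A}{\alpha t}.$$
The Cauchy–Schwarz inequality now gives $\alpha^2\le3\mathcal E(\theta)\log(2A/(\alpha t))$, or
$$k\le\frac{An}\alpha\exp\Big(-\frac{\alpha^2}{3\mathcal E(\theta)}\Big).$$
The number of heavy columns satisfies the same bound with $\mathcal E(\theta+\pi/2)$. By (12), the mean of $\mathcal E(\theta)+\mathcal E(\theta+\pi/2)$ over $[0,\pi/2)$ is at most $2A/\pi<2A/3$. With probability at least $1-\eta$, this sum is at most $2A/(3\eta)$. The second claim follows. □

This leads to the upper bound.

**Theorem 2** *Let the background have coherence at most $\kappa$ in every orientation, let the glyph have area at most $A$, and let $0<\eta<1$. With probability at least $1-\eta$, a random orientation has the following properties.*

(i) *Under Assumption 1, if $L(A,\eta)\le1/(25\lambda^2)$, then every minimizer of (1) satisfies $\mathrm{err}_0(G)\le L(A,\eta)$.*

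(ii) *Under Assumption 2, every minimizer of (1) satisfies $\mathrm{err}_1(G)\le7\kappa L(A,\eta)$.*

(iii) *Under either assumption, extraction is exact if*
$$A\le\frac{\eta\,\alpha^2}{2\log(3+\alpha n)}.$$

*Proof* Parts (i) and (ii) follow from Lemma 6 and Propositions 1 and 2. Since $L$ increases with $A$, the condition in (iii) gives $nL(A,\eta)\le\alpha n/(3+\alpha n)<1$. Hence $m(\theta)=0$. □

For fixed $\kappa$, $\lambda$, and $d$, both Theorem 1 and Theorem 2 give bounds that decay exponentially in $\eta/A$. They thus agree in their dependence on the area and on the proportion of exceptional orientations. We record the consequences listed in Table 1.

**Corollary 1** *Fix $\kappa\ge1$ and $0<d\le1$. Consider all surfaces with $|b|\le1$ and $d\le|g|\le1$ on $E$, whose background has coherence at most $\kappa$ in every orientation. There are constants $c,C>0$, depending only on $\kappa$ and $d$, such that the following holds for all $0<q\le1$.*

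(i) *Let $n\ge C$. Every glyph of area at most $c/\log n$ is extracted exactly for at least half of the orientations, and some glyph of area at most $C/\log n$ is extracted exactly for none. For a prescribed orientation, the corresponding bounds are $c/n$ and $C/n$.*

(ii) *Let $A\le c$ and $n\ge\exp(C/A)$. Over glyphs of area at most $A$, the worst-case error $\mathrm{err}_1$ lies between $cA$ and $CA$ for a prescribed orientation, between $cA^2$ and $CA^2$ in the mean over the orientations, and between $\exp(-C/A)$ and $\exp(-c/A)$ for the best orientation.*

*The recovery guarantees hold for $\mu=100\kappa^3q/n$ and all minimizers. The failure statements hold for all minimizers, even if $\mu$ depends on the surface and on the orientation.*

*Proof* For a prescribed orientation, the guarantees follow from Proposition 2 and the first claim of Lemma 6. For the mean, we integrate the quantile bound in Lemma 6 and find that the mean of $m(\theta)/n$ is at most
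$$\int_0^1L(A,\eta)\,d\eta\le\frac{4A^2}{\alpha^3}.$$
The other guarantees follow from Theorem 2 with $\eta=1/2$.

For the failure statements let $b\equiv1$ and $\beta=1$, so that $\tau\beta/2=1/4$ for all $q$. For a prescribed orientation, apply Lemma 3 to a single strip through the origin, which has area at most $16w$. We take $w=h$ in (i) and $w=A/16$ in (ii). For the mean, apply Theorem 1 with $\eta=A$. For the remaining claims apply it with $\eta=1$, taking $A=160/\log(n/64)$ in (i). □

### 4.3 The Dependence on the Coherence

Let $q=1$, $\lambda=16\kappa$, and $n\ge8\kappa$. Theorem 2 then gives exact extraction for half of the orientations up to the area $c/(\kappa^2\log(n/\kappa))$, with an absolute constant $c$. This is sharp in $\kappa$ as well as in $n$.

**Proposition 3** *Let $\kappa\ge8$ and $n\ge8\kappa$. There are a background, of rank one and coherence at most $\kappa$ in every orientation, and a glyph of area at most $C/(\kappa^2\log(n/\kappa))$, such that $(S,G^*)$ is not a minimizer of (1) with $q=1$ for any $\theta$ and $\mu$. Here $C$ is an absolute constant.*

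*Proof* Let $\varrho=8/\kappa$ and $b(z)=\exp(-\|z\|^2/\varrho^2)$. In every orientation, $S=uu^T$ with $u_j=\exp(-x_j^2/\varrho^2)$. Since $\varrho n\ge64$, we have $\|u\|^2\ge e^{-2}(\varrho n-1)\ge n/\kappa$. The coherence is thus at most $\kappa$.

Take $E$ from Lemma 4 with $\eta=1$ and $M=\lfloor\log_2(n/(4\kappa))\rfloor$, and let $g=-b\,\mathbf 1_{\varrho E}$. Then $h\le\varrho w\le\varrho/32$, so the area is at most $230\varrho^2/M$, which is of the stated order.

As in Lemma 3, for each $\theta$ some row $i$ has $(i,j)\in\Omega$ whenever $|x_j|\le0.98\varrho$. Comparison with integrals gives
$$h\sum_{|x_j|\le0.98\varrho}u_j\ge\varrho\int_{-0.98}^{0.98}e^{-x^2}dx-2h\ge1.4\varrho,\qquad h\sum_ju_j\le\sqrt\pi\varrho+h\le1.9\varrho.$$
These entries carry more than half of the sum of the $i$th row of $S$. By Lemma 2 with $\tau=0$, the pair $(S,G^*)$ is not a minimizer. □

## 5 Bent Grids

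We finally show that the logarithm disappears when the grid may be bent. Fix $0<\sigma\le1/20$. Let $\varphi$ and $\psi$ be independent random polynomials of the form
$$\varphi_a(x)=a_1x+a_2x^2+a_3x^3,$$
with $a$ uniformly distributed in $[-\sigma,\sigma]^3$. We use the grid
$$\Phi(x,y)=\big(x+\psi(y),\ y+\varphi(x+\psi(y))\big). \tag{13}$$
This map preserves area, and the image of $[-1,1]^2$ contains the disc of radius $1-3\sigma$ about the origin.

Estimates of the following type go back to Bourgain [3] and Sogge [14]; see [18] for much stronger results. With three random coefficients a short direct proof is possible.

**Lemma 7** *Let $F\subset[-3,3]^2$ be compact with measure at most $A$, where $A>0$. There is a constant $C_\sigma$, depending only on $\sigma$, such that*
$$\mathbb E\,\sup_{t\in\mathbb R}\int\mathbf 1_F(x,t+\varphi(x))\,dx\le C_\sigma A^{1/13}.$$

*Proof* Constants in this proof depend only on $\sigma$. Choose a continuous function $u$ supported in $[-4,4]^2$ with $\mathbf 1_F\le u\le1$ and $\int u\le2A$. Write
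$$\mathcal Tu(t,a)=\int u(x,t+\varphi_a(x))\,dx.$$
Let $\chi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $u_{\le k}$ be the convolution of $u$ with $2^k\chi(2^k\cdot)$ in the second variable, and set $u_k=u_{\le k}-u_{\le k-1}$. Then $u_{\le k}\to u$ uniformly, and
$$|\mathcal Tu_{\le k}|\le C2^kA,\qquad|u_k|\le C,\qquad\int|u_k(x,y)|\,dy\le C.$$
Each $u_k(x,\cdot)$ is a Schwartz function with spectrum in $2^{k-1}\le|\xi|\le2^{k+1}$.

Let $\omega\ge0$ be a Schwartz function on $\mathbb R^3$ that dominates the density of $a$ and has a compactly supported Fourier transform. For $r\in\{2,4\}$ and $s\in[-4,4]^r$ define
$$K_r(s)=\iint\prod_{i=1}^ru_k(s_i,t+\varphi_a(s_i))\,\omega(a)\,dt\,da.$$
Then $|K_r|\le C$. By Fourier inversion, $K_r(s)\ne0$ requires frequencies $\xi_1,\dots,\xi_r$ with $|\xi_i|\ge2^{k-1}$, $\sum_i\xi_i=0$, and $|\sum_i\xi_is_i^l|\le C$ for $l=1,2,3$. We combine these relations using the coefficients of the polynomial $\prod_{j\ne i}(x-s_j)$, which has degree at most three. This shows that
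$$K_r(s)\ne0\quad\Longrightarrow\quad\prod_{j\ne i}|s_i-s_j|\le C2^{-k}\ \text{ for every } i. \tag{14}$$

Divide $[-4,4]$ into consecutive intervals $I_\nu$ of equal length $\ell\in[2^{-k/6},2^{1-k/6}]$. Let $X_\nu(t,a)$ be the contribution of $I_\nu$ to $\mathcal Tu_k$. Then $|X_\nu|\le C\ell$, and (14) with $r=2$ gives $\sum_\nu\iint X_\nu^2\,\omega\le C2^{-k}$.

Now expand $\iint(\sum_\nu X_\nu)^4\,\omega$. The terms whose four indices differ pairwise by at most one contribute at most
$$C\sum_\nu\iint X_\nu^4\,\omega\le C\ell^22^{-k}\le C2^{-4k/3}.$$
The other terms add up to the integral of $K_4$ over a set of quadruples of diameter at least $\ell$. Order such a quadruple. One of its three gaps is at least $\ell/3$. If this is an outer gap, then (14) fails for all $k$ above some constant $k_1$, because $\ell^3\ge2^{-k/2}$. If it is the middle gap, then (14) forces both outer gaps to be at most $C2^{-k}\ell^{-2}$. These quadruples have measure at most $C2^{-2k}\ell^{-4}\le C2^{-4k/3}$. Hence, for $k\ge k_1$,
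$$\iint|\mathcal Tu_k|^4\,\omega\,dt\,da\le C2^{-4k/3}.$$

The function $\mathcal Tu_k(\cdot,a)$ has spectrum in $|\xi|\le2^{k+1}$, so Bernstein's inequality gives $\sup_t|\mathcal Tu_k|^4\le C2^k\int|\mathcal Tu_k|^4dt$. Thus $\mathbb E\sup_t|\mathcal Tu_k|\le C2^{-k/12}$. Summation yields
$$\mathbb E\sup_t\mathcal Tu\le C\big(2^kA+2^{-k/12}\big),\qquad k\ge k_1.$$
For small $A$ we choose $2^k$ comparable to $A^{-12/13}$. Otherwise the claim follows from $\mathcal Tu\le8$. □

**Theorem 3** *Let $b$ be a polynomial of degree at most $p$, where $p\ge1$, and let Assumption 1 or Assumption 2 hold with $\kappa=32(9p)^2$. Let the glyph have area at most $A$. Then, for every $n$, extraction on the grid (13) is exact with probability at least $1-C_\sigma A^{1/13}/\alpha$.*

*Proof* The polynomial $b\circ\Phi$ has degree at most $9p$, so $S$ has coherence at most $\kappa$ by Lemma 1. By Propositions 1 and 2, it suffices to bound the probability that some line is heavy.

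On $[-1,1]^2$ we have $|\psi'(y)|\le0.3$ and $|\varphi'(x+\psi(y))|\le0.4$. Both partial derivatives of $\Phi$ therefore have norm at most $2$. If a node lies in $E$, then changing one of its two parameters by at most $h/2$ gives a point of $E_h$.

The $i$th row lies on the graph of $x_i+\varphi$. If it is heavy, then
$$\int\mathbf 1_{E_h}(x,x_i+\varphi(x))\,dx\ge2\alpha.$$
By Lemma 7 and Markov's inequality, a heavy row exists with probability at most $C_\sigma A^{1/13}/(2\alpha)$.

For the columns, let $F=\{(x,y):(x,y+\varphi(x))\in E_h\}$. This is a compact subset of $[-3,3]^2$ that has the same measure as $E_h$ and is independent of $\psi$. If the $j$th column is heavy, then
$$\int\mathbf 1_F(x_j+\psi(y),y)\,dy\ge2\alpha.$$
We condition on $\varphi$ and apply Lemma 7 with the coordinates interchanged. This gives the same bound for the columns and completes the proof. □

## 6 Conclusion

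We have determined, up to constants, how large a glyph of arbitrary shape the LRS model can extract from noise-free data when the grid may be rotated. For backgrounds of bounded coherence, and under the assumptions of Sect. 2, rotation raises the admissible area from order $1/n$ to order $1/\log n$. On fine grids, the best rotation lowers the worst-case error from order $A$ to $\exp(-\Theta(1/A))$. Besicovitch glyphs show that no choice of $q$, $\mu$, and orientation does better. On polynomial backgrounds, randomly bent grids admit an area independent of $n$.

The constants have not been optimized, and the results describe orders of growth rather than performance at a particular grid size. They assume that the surface can be evaluated at the new nodes. For $q<1$ the upper bounds concern global minimizers, which the iterative method of [1] is not guaranteed to find. For $q=1$ the problem is convex and this difficulty does not arise.
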